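\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\obs}{\mathrm{obs}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{hypo}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[A covering proof of observability]{A covering proof of observability for
non-autonomous observation problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Banach space, evolution family, final-state observability, uncertainty principle,
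dissipation estimate, level set}
\subjclass[2020]{Primary 93B07; Secondary 47N70, 93B28}

\begin{document}

\begin{abstract}
	A short proof is given of the theorem of Gabel and Seelmann that derives final-state
	observability for evolution families in Banach spaces from a dissipation estimate and an
	uncertainty principle of lower order on a set of times of positive measure. A covering by
	intervals replaces both the density point argument and the iteration. As in the original proof,
	the exceptional times in the uncertainty principle are taken to be independent of the state.
	This is no restriction in separable spaces, and an example shows that it cannot be dropped in
	general.
\end{abstract}

\maketitle

\section{Introduction}

The \emph{Lebeau-Robbiano strategy} \cite{LebeauR-95} bounds the final state of a dissipative
system by its observations, starting from an \emph{uncertainty principle} for low frequencies and a
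\emph{dissipation estimate} for high frequencies. Abstract versions were developed in
\cite{Miller-10,NakicTTV-20,GallaunST-20} for semigroups and in
\cite{BeauchardEP-20,BombachGST-23} for evolution families; see \cite{Marbach-26} for a recent
survey. Gabel and Seelmann \cite[Theorem~2.2]{GabelS-24} unified the latter results in a theorem
for Banach spaces and observations on an arbitrary set $E$ of times of positive measure. These
proofs chain infinitely many estimates together, by iteration or by a telescoping series. For
general $E$, the times in this chain are usually placed near a density point of $E$, as in
\cite{PhungW-13,ApraizEWZ-14}.

The purpose of this note is to prove the theorem of Gabel and Seelmann without such a chain. We
sort the times at which the observation is small according to the size of the state. One use of
each of the two hypotheses shows that every class with a large state lies in a short interval.
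Together these intervals are too short to contain all the times in question, so at one of these
times the state is small. The resulting observability constant is explicit in terms of the measure
of $E$. We understand the uncertainty principle as the proof in \cite{GabelS-24} does, with
exceptional times that do not depend on the state; Remark~\ref{rem:nullsets} explains why this
matters in non-separable spaces.

\section{Final-state observability for non-autonomous observation problems}

We work in the setting of \cite{GabelS-24} and write $\abs{\,\cdot\,}$ for Lebesgue measure.

\begin{hypo}\label{hyp}
	The spaces $X$ and $Y$ are Banach spaces, $T>0$, and $E\subseteq[0,T]$ is measurable with
	$\abs{E}>0$. The operators $U(t,s)\in\cL(X)$, $0\leq s\leq t\leq T$, form an evolution family
	with $\norm{U(t,s)}\leq M\ee^{\omega(t-s)}$ for some $M\geq1$ and $\omega\in\RR$. The map
	$C\colon[0,T]\to\cL(X,Y)$ satisfies $\norm{C(t)}\leq K$ for some $K\geq0$ and almost every
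	$t\in E$, and $t\mapsto\norm{C(t)U(t,0)x_0}_Y$ is measurable for each $x_0\in X$.
\end{hypo}

As usual, $\cL$ stands for bounded linear operators, and the term \emph{evolution family} means
that $U(s,s)=\Id$ and $U(t,s)U(s,\sigma)=U(t,\sigma)$ whenever $0\leq\sigma\leq s\leq t\leq T$. No
continuity in time is assumed.

\begin{thm}\label{thm:obs}
	In the setting of Hypothesis~\ref{hyp}, let $d_0,d_1,d_3,\gamma_3>0$, $d_2\geq1$,
	$0<\gamma_1<\gamma_2$, and $\gamma_4\geq0$, and put
	\[
		\beta\coloneqq\frac{\gamma_1\gamma_3}{\gamma_2-\gamma_1}.
	\]
	Suppose that for every $\lambda>0$ there is $P_\lambda\in\cL(X)$ such that, for almost every
	$t\in E$,
	\begin{equation}\label{eq:UCP}\tag{UCP}
		\forall x\in X\colon\quad
		\norm{P_\lambda x}_X\leq d_0\ee^{d_1\lambda^{\gamma_1}}\norm{C(t)P_\lambda x}_Y,
	\end{equation}
	and, for all $0\leq s<t\leq T$ and $x\in X$,
	\begin{equation}\label{eq:DE}\tag{DE}
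		\norm{(\Id-P_\lambda)U(t,s)x}_X
		\leq
		d_2\max\{1,(t-s)^{-\gamma_4}\}\,\ee^{-d_3\lambda^{\gamma_2}(t-s)^{\gamma_3}}\norm{x}_X.
	\end{equation}
	Then, for all $r\in[1,\infty]$ and $x_0\in X$,
	\begin{equation}\label{eq:OBS}\tag{OBS}
		\norm{U(T,0)x_0}_X
		\leq
		C_\obs\,\norm[\big]{\,\norm{C(\cdot)U(\cdot,0)x_0}_Y}_{L^r(E)}
	\end{equation}
	holds with
	\begin{equation}\label{eq:Cobs}
		C_\obs=\frac{C_1}{\abs{E}^{1/r}}\exp\biggl(\frac{C_2}{\abs{E}^{\beta}}+C_3T\biggr).
	\end{equation}
	Here $1/\infty\coloneqq0$, and the constants $C_1,C_2>0$ and $C_3\geq0$ depend only on $M$,
	$\omega$, $K$, and the parameters $d_j$ and $\gamma_j$.
\end{thm}

Both conclusions of \cite[Theorem~2.2]{GabelS-24} are contained in \eqref{eq:Cobs}. First,
$\abs{E}^{-1/r}\leq\max\{1,\abs{E}^{-1}\}$ gives one constant for all $r$. Second, if $E$ has full
measure in an interval $(\tau_1,\tau_2)$, then $\abs{E}\geq\tau_2-\tau_1$, and therefore
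\[
	C_\obs
	\leq
	\frac{C_1}{(\tau_2-\tau_1)^{1/r}}\exp\biggl(\frac{C_2}{(\tau_2-\tau_1)^{\beta}}+C_3T\biggr).
\]
The values of $C_1,C_2,C_3$ are listed in Remark~\ref{rem:constants}.

\subsection*{Discussion}

We begin with the form of the uncertainty principle.

\begin{rem}\label{rem:nullsets}
	The hypothesis printed in \cite[Theorem~2.2]{GabelS-24} is
	\begin{equation}\label{eq:essUCP}\tag{essUCP}
		\forall\lambda>0,\ \forall x\in X\colon\quad
		\norm{P_\lambda x}_X
		\leq
		d_0\ee^{d_1\lambda^{\gamma_1}}\essinf_{t\in E}\,\norm{C(t)P_\lambda x}_Y.
	\end{equation}
	The proof there discards a single null set so that the essential infimum becomes an infimum for
	all $\lambda$ and $x$ at once. Understood in this way, \eqref{eq:essUCP} implies
	\eqref{eq:UCP}, and Theorem~\ref{thm:obs} gives the full result in every Banach space.

	Read literally, however, \eqref{eq:essUCP} lets the null set depend on $x$. This weaker
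	assumption still yields \eqref{eq:OBS} and \eqref{eq:Cobs} if $X$ is separable or the evolution
	family is strongly continuous, see Proposition~\ref{prop:separable}. Without any such
	restriction the literal statement is false, as the next example shows.
\end{rem}

\begin{example}
	Let $X=Y=\ell^2(\RR)$ with its uncountable orthonormal basis $(e_a)_{a\in\RR}$, and let
	$E=[0,T]$. Define unitary operators $U(t,s)$ and orthogonal projections $C(t)$ by
	\[
		U(t,s)e_a=e_{a+t-s},\qquad C(t)x=x-\langle x,e_t\rangle e_t.
	\]
	Since $\norm{C(t)U(t,0)x_0}^2=\norm{x_0}^2-\abs{\langle x_0,e_0\rangle}^2$ is constant in $t$,
	Hypothesis~\ref{hyp} holds. With $P_\lambda=\Id$, estimate \eqref{eq:DE} is trivial. For each
	$x$ we have $C(t)x=x$ for all but countably many $t$, so the literal \eqref{eq:essUCP} holds with
	$d_0=1$. Yet for $x_0=e_0$ the observation vanishes at all times, while $\norm{U(T,0)x_0}=1$.
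\end{example}

Next, we describe how the argument relates to earlier ones.

\begin{rem}
	(1)
	The proof in \cite{GabelS-24} reduces to $r=1$, maximizes a function of $\lambda$ to obtain an
	estimate between two times with a free parameter, and constructs a geometric sequence of times
	from Lebesgue's differentiation theorem and a variant of \cite[Proposition~2.1]{PhungW-13}. It
	then tunes the parameter so that the integrated estimates telescope. None of these steps occurs
	below. What we keep is the frequency splitting \eqref{eq:split}, which is standard, see
	\cite{Miller-10} and \cite[(3.4)]{GabelS-24}, and the bound \eqref{eq:blowup} on the polynomial
	factor, which is \cite[(3.7)]{GabelS-24}.

	(2)
	For heat equations that degenerate at the boundary, Liu and Wu \cite[Section~5.1]{LiuW-27}
	partition the observation times by measure, choosing times before which a fraction $2^{-j}$ of
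	them lies, and obtain in this way a uniform bound. The ideas of dispensing with density points
	and of seeking a bound in terms of the measure alone are thus not new here. Their argument still
	sums a telescoping series along the chosen times. We partition the values of the norm of the
	state instead, and no estimate is ever inserted into the next one.

	(3)
	Covering a sublevel set by small intervals or balls and then picking a point outside the cover
	is the classical passage from Cartan-type estimates to Remez-type inequalities. It is used in
	the space variable to prove uncertainty principles, for instance in \cite{Xie-26}, where a
	Lebeau-Robbiano iteration follows. Here we apply this scheme in the time variable, in place of
	the iteration. We do not know of an earlier proof along these lines.
\end{rem}

\section{Proof of Theorem~\ref{thm:obs}}

If the state is large at a time when the observation is small, then by \eqref{eq:UCP} its high
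frequency part cannot be negligible. By \eqref{eq:DE}, the state must then have been much larger at
all earlier times, except for very recent ones. Estimate \eqref{eq:diam} below makes this precise.

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
	Set
	\[
		b\coloneqq2d_2(1+d_0K),\quad
		c\coloneqq\max\Bigl\{\frac{\gamma_4}{\beta},\,
			d_1\Bigl(\frac{4d_1}{d_3}\Bigr)^{\frac{\gamma_1}{\gamma_2-\gamma_1}}\Bigr\},\quad
		C_2\coloneqq c\,\Bigl(\frac{2}{1-2^{-1/\beta}}\Bigr)^{\beta},
	\]
	and define $y_k,\lambda_k>0$ for $k\in\NN_0$ by
	\[
		y_k=d_1\lambda_k^{\gamma_1}=2^k\bigl(\ln b+C_2\abs{E}^{-\beta}\bigr).
	\]
	After discarding a null set, we have $\norm{C(t)}\leq K$ and \eqref{eq:UCP} for all $t\in E$ and
	all $\lambda_k$.

	Given $r$ and $x_0$, write $u(t)\coloneqq U(t,0)x_0$ and $G(t)\coloneqq\norm{C(t)u(t)}_Y$, and
	take any number $g>(2/\abs{E})^{1/r}\norm{G}_{L^r(E)}$. By Chebyshev's inequality (trivially, if
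	$r=\infty$), the set
	\[
		A\coloneqq\{t\in E\colon G(t)\leq g\}
	\]
	has measure at least $\abs{E}/2$. Consider its subsets
	\[
		A_k\coloneqq\Bigl\{t\in A\colon\ee^{y_k}\leq\frac{\norm{u(t)}_X}{2d_0g}<\ee^{2y_k}\Bigr\},
		\quad k\in\NN_0.
	\]
	We claim that
	\begin{equation}\label{eq:diam}
		y_k(t-s)^\beta\leq c\quad\text{for all }s,t\in A_k\text{ with }s<t.
	\end{equation}

	To see this, abbreviate $y=y_k$, $\lambda=\lambda_k$, $\delta=t-s$, and
	$v=(\Id-P_\lambda)u(t)$. We may assume $y\delta^\beta>\gamma_4/\beta$, since otherwise
	\eqref{eq:diam} holds by the choice of $c$. Then
	\begin{equation}\label{eq:blowup}
		\max\{1,\delta^{-\gamma_4}\}
		=\max\{1,\delta^{-\beta}\}^{\gamma_4/\beta}
		\leq\exp\Bigl(\frac{\gamma_4}{\beta}\,\delta^{-\beta}\Bigr)
		\leq\ee^y.
	\end{equation}
	As $t\in A_k$ and $\norm{C(t)P_\lambda u(t)}_Y\leq g+K\norm{v}_X$, the uncertainty principle
	gives
	\begin{equation}\label{eq:split}
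		2d_0g\ee^y
		\leq\norm{u(t)}_X
		\leq\norm{P_\lambda u(t)}_X+\norm{v}_X
		\leq\ee^y\bigl(d_0g+(1+d_0K)\norm{v}_X\bigr),
	\end{equation}
	that is, $d_0g\leq(1+d_0K)\norm{v}_X$. On the other hand, $v=(\Id-P_\lambda)U(t,s)u(s)$, and
	$\norm{u(s)}_X<2d_0g\ee^{2y}$ because $s\in A_k$. Hence \eqref{eq:DE}, \eqref{eq:blowup}, and
	$b\leq\ee^y$ yield
	\[
		1
		\leq\frac{1+d_0K}{d_0g}\norm{v}_X
		\leq b\,\ee^{3y-d_3\lambda^{\gamma_2}\delta^{\gamma_3}}
		\leq\ee^{4y-d_3\lambda^{\gamma_2}\delta^{\gamma_3}}.
	\]
	Thus $d_3\lambda^{\gamma_2}\delta^{\gamma_3}\leq4y=4d_1\lambda^{\gamma_1}$, and \eqref{eq:diam}
	follows from
	\[
		y\delta^\beta
		=d_1\bigl(\lambda^{\gamma_2-\gamma_1}\delta^{\gamma_3}\bigr)^{\frac{\gamma_1}{\gamma_2-\gamma_1}}
		\leq d_1\Bigl(\frac{4d_1}{d_3}\Bigr)^{\frac{\gamma_1}{\gamma_2-\gamma_1}}
		\leq c.
	\]

	By \eqref{eq:diam}, each $A_k$ is contained in an interval of length $(c/y_k)^{1/\beta}$. Since
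	$y_0>C_2\abs{E}^{-\beta}$, these intervals have total length
	\[
		\sum_{k=0}^\infty\Bigl(\frac{c}{2^ky_0}\Bigr)^{1/\beta}
		=\frac{(c/y_0)^{1/\beta}}{1-2^{-1/\beta}}
		<\frac{\abs{E}}{2}
		\leq\abs{A}.
	\]
	So some $t\in A$ lies in none of the sets $A_k$. The ranges $[\ee^{y_k},\ee^{2y_k})$ cover
	$[\ee^{y_0},\infty)$, whence $\norm{u(t)}_X<2d_0g\ee^{y_0}$. With
	$\omega_+\coloneqq\max\{\omega,0\}$, we conclude that
	\[
		\norm{u(T)}_X
		\leq M\ee^{\omega_+T}\norm{u(t)}_X
		\leq2Md_0b\,\exp\biggl(\frac{C_2}{\abs{E}^\beta}+\omega_+T\biggr)\,g.
	\]
	Letting $g$ decrease to $(2/\abs{E})^{1/r}\norm{G}_{L^r(E)}$ and using $2^{1/r}\leq2$ proves
	\eqref{eq:OBS} and \eqref{eq:Cobs} with $C_1=4Md_0b$ and $C_3=\omega_+$.
\end{proof}

We close this section by recording the constants and what the proof has actually used.

\begin{rem}\label{rem:constants}
	In terms of the data, $C_1=8Md_0d_2(1+d_0K)$, $C_3=\max\{\omega,0\}$, and
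	\[
		C_2
		=\Bigl(\frac{2}{1-2^{-1/\beta}}\Bigr)^{\beta}
		\max\Bigl\{\frac{\gamma_4}{\beta},\,
			d_1\Bigl(\frac{4d_1}{d_3}\Bigr)^{\frac{\gamma_1}{\gamma_2-\gamma_1}}\Bigr\}.
	\]
	If $K$ is the essential bound of $C(\cdot)$ on $E$, then $C_1$ and $C_3$ do not exceed their
	counterparts in \cite[Remark~3.1]{GabelS-24}, which concern sets of full measure in an interval.
	The two values of $C_2$ are comparable up to factors depending only on
	$\gamma_1,\gamma_2,\gamma_3$.
\end{rem}

\begin{rem}\label{rem:proof}
	(1)
	The extensions in \cite[Remark~2.3]{GabelS-24} remain available. The factor
	$\max\{1,(t-s)^{-\gamma_4}\}$ enters only through \eqref{eq:blowup}. It may therefore be replaced
	by $\exp(\kappa(t-s)^{-\beta})$ with $\kappa>0$, if $\kappa$ takes the place of $\gamma_4/\beta$
	in the proof. Moreover, \eqref{eq:DE} is used only for $s,t\in E$.

	(2)
	The inequality in \eqref{eq:UCP} is used only for the countably many parameters $\lambda_k$ and,
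	at time $t$, only for the vector $x=U(t,0)x_0$.

	(3)
	Neither $t\mapsto\norm{u(t)}_X$ nor the sets $A_k$ have to be measurable, since we measure only
	$A$ and the covering intervals.
\end{rem}

\appendix

\section{Exceptional times in the uncertainty principle}

The following observation plays no role in the proof of Theorem~\ref{thm:obs}. It treats the
literal reading of \eqref{eq:essUCP} discussed in Remark~\ref{rem:nullsets}.

\begin{proposition}\label{prop:separable}
	In the assumptions of Theorem~\ref{thm:obs}, replace \eqref{eq:UCP} by \eqref{eq:essUCP}, with
	null sets that may depend on $\lambda$ and $x$.
	\begin{enumerate}
		\item[(a)]
		If $X$ is separable, then for every $\lambda>0$, \eqref{eq:UCP} holds for almost every
		$t\in E$.
		\item[(b)]
		For arbitrary $X$, estimate \eqref{eq:OBS} holds with the constant \eqref{eq:Cobs} for every
		$x_0$ such that $\{U(t,0)x_0\colon t\in E\setminus N\}$ is separable for some null set $N$. In
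		particular, it holds for all $x_0$ if $U(\cdot,0)$ is strongly continuous.
	\end{enumerate}
\end{proposition}

\begin{proof}
	Fix $\lambda>0$ and a set $Z\subseteq X$ with a countable dense subset $D$. By
	\eqref{eq:essUCP}, for all $t\in E$ outside a countable union of null sets, the inequality in
	\eqref{eq:UCP} holds for every $x\in D$. For fixed $t$ both of its sides are continuous in $x$,
	so it extends to every $x\in Z$. The choice $Z=X$ gives (a). For (b), take
	$Z=\{U(t,0)x_0\colon t\in E\setminus N\}$. By Remark~\ref{rem:proof}\,(2), the proof of
	Theorem~\ref{thm:obs} then applies to $x_0$, once $N$ and the null sets belonging to the
	parameters $\lambda_k$ have been discarded.
\end{proof}

\end{document}
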